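# Honest Enlarged Credible Sets from a Single Prior in Compact i.i.d. Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors produce small credible sets, but these sets can miss the truth. We show that every compact i.i.d. model with positive densities, equipped with any continuous pseudometric, has a prior that does not depend on the sample size and whose credible sets are honest up to absolute constants. For a given $\alpha$, every set of posterior probability above $1-\alpha$, enlarged by ten times its diameter, contains the true parameter with probability at least $1-50\alpha$. This holds for every parameter value, at each sample size in a geometric sequence and on logarithmic average between consecutive ones. In the same sense, the prior has credible sets of minimax diameter, up to constant factors in diameter and sample size. It also matches the adaptive diameters of any given honest procedure, up to a factor of order $\log\log n$ in sample size. If the credibility increases slowly with $n$ and diameters are floored at $1/n$, a second prior gives coverage at all sample sizes simultaneously. The priors are obtained by a fixed point argument and are not explicit.

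## 1 Introduction

Since Welch and Peers (1963), a standard way to judge a prior has been to ask whether its credible sets are also confidence sets. In regular parametric models the Bernstein–von Mises theorem gives an asymptotic answer. In infinite-dimensional models coverage can fail completely (Cox, 1993; Freedman, 1999), and it does not follow from optimal posterior contraction. Positive results mostly concern particular families of priors. They rely on undersmoothing (Knapik et al., 2011), on Gaussian limits in weak norms (Castillo and Nickl, 2013), or on excluding some parameter values (Szabó et al., 2015a; Belitser, 2017; Rousseau and Szabó, 2020). Many of them enlarge the credible set by a constant factor.

The difficulty is most visible for shrinkage priors. Consider the regression model
$$Y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim \mathrm N(0,\sigma^2). \tag{1}$$
The functional horseshoe prior of Shin, Bhattacharya and Johnson (2020) shrinks $f$ towards a parametric subspace. With hyperparameters that depend on $n$, its posterior contracts at the parametric rate on the subspace, and at nearly the minimax rate at smooth functions well separated from it. That theory leaves out the functions close to the subspace, which are the ones that decide whether narrow credible bands can be trusted. It is therefore natural to ask for a prior that shrinks as much as uniform coverage permits. More generally, does every model have a prior whose credible sets are both honest and small, and can that prior be chosen without knowing $n$?

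The closest earlier results concern a single sample size. Müller and Norets (2016) showed that exactly matching priors exist on finite parameter spaces. Duanmu, Roy and Smith (2020) extended this to compact spaces, for suitably continuous families of credible sets. These priors need no enlargement, but they change with $n$. Ritov et al. (2014) and Hoffmann et al. (2015) study the existence of priors with optimal rates, which is a different requirement from coverage.

In this article we give a positive answer for all compact i.i.d. models with positive densities, with the enlargement and the sample sizes described in the abstract. We assume no smoothness, entropy bound, likelihood expansion or identifiability, and we exclude no parameter value. The enlargement factor and the loss in level are absolute constants.

The proof has two parts. A fixed point argument, in the spirit of Müller and Norets (2016) and of the neutral measures of Levin (1976), shows that it is enough to find, for every finitely supported prior, *one* parameter value at which that prior behaves well. For one sample size, averaging over the prior supplies such a value. For infinitely many sample sizes it does not, because different parameter values may fail at different times. Our main technical result shows that some parameter value behaves well at all scales. Its proof follows the successive times at which the posterior diameter drops by a factor of three, and uses an induction modelled on the local lemma of Erdős and Lovász (1975).

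## 2 Preliminaries

We assume the following throughout, unless stated otherwise.

**Condition A.** The parameter space $\Theta$ is compact and metrizable. Under $P_\theta$, the observations $X_1,X_2,\dots$ are i.i.d. with a jointly measurable density $p_\theta(x)>0$ with respect to a $\sigma$-finite measure. The map $\theta\mapsto p_\theta$ is continuous in $L_1$, and $d$ is a continuous pseudometric on $\Theta$.

The choice $d(\theta,\vartheta)=|\psi(\theta)-\psi(\vartheta)|$ covers inference on any continuous functional $\psi$. For $C\subset\Theta$, let $|C|$ be its $d$-diameter, and define the enlargement
$$C^{[\lambda]}=\{\vartheta\in\Theta: d(\vartheta,C)\le\lambda|C|\}.$$
Let $U(\theta,s)$ be the closed ball with center $\theta$ and radius $s$. For a prior $\Pi$, write $\Pi_n$ for the posterior given $X_1,\dots,X_n$. A Borel set $C$ is *$\alpha$-credible* if $\Pi_n(C)>1-\alpha$.

We compare the size of credible sets with a frequentist *benchmark*. This consists of confidence sets $\widehat C_n=\widehat C_n(X_1,\dots,X_n)$ and numbers $e_n(\theta)\in[0,\infty]$, nonincreasing in $n$, such that
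$$P_\theta\{\theta\in\widehat C_n,\ |\widehat C_n|\le e_n(\theta)\}\ge 3/4\qquad\text{for all }\theta\text{ and }n. \tag{2}$$
The diameter $|\widehat C_n|$ and the events $\{\vartheta\in\widehat C_n\}$ are assumed measurable. Put $\bar e_n=\sup_\theta e_n(\theta)$. Non-integer subscripts are rounded down, and $e_0=\infty$.

If an estimator is within $r_n$ of $\theta$ with probability at least $3/4$ for all $\theta$, with $r_n$ nonincreasing, then the ball around it is a benchmark with $e_n\equiv2r_n$. Thus $\bar e_n$ can be taken to be of the order of the minimax rate. Dependence of $e_n(\theta)$ on $\theta$ expresses adaptation.

## 3 Honest priors

### 3.1 Fixed credibility

We now state the main result.

**Theorem 3.1.** *For each $\alpha\in(0,1/50)$ there is an integer $K$, depending only on $\alpha$, with the following property. Assume Condition A and fix a benchmark. For $n\ge K$, let $E_n(\theta)$ be the event that at least one of these statements fails:*

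*(a) every $\alpha$-credible set $C$ satisfies $\theta\in C^{[10]}$;*

*(b) some set $C$ with $\Pi_n(C)\ge1-\alpha/2$ satisfies*
$$|C|\le\min\big\{5\,\bar e_{n/K^2},\ 2\,e_{n/(K^2\log\log n)}(\theta)\big\}.$$

*Then there is a prior $\Pi$ on $\Theta$ such that, for all $\theta\in\Theta$ and $j\ge1$,*
$$P_\theta\{E_{K^j}(\theta)\}\le50\alpha,\qquad \frac1{\log K}\sum_{K^j\le n<K^{j+1}}\frac1n\,P_\theta\{E_n(\theta)\}\le50\alpha. \tag{3}$$

Statement (a) holds for all credible sets at once, so it covers balls, bands and intervals, however they are selected. The reported set is a function of the posterior alone.

Statement (b) shows that coverage is not obtained by keeping the posterior diffuse. For a polynomial minimax rate, its first term has exactly the minimax order. Its second term shows that the posterior adapts wherever the benchmark does.

The prior depends on the model, $d$, $\alpha$ and the benchmark, but not on $n$. We have not optimized the constants.

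The theorem is derived from the following lemma, which concerns an arbitrary prior on a finite model.

**Lemma 3.2.** *For each $\alpha\in(0,1/50)$ there is an even integer $L\ge4$ such that, with $K=L^{\lceil1/(2\alpha)\rceil}$, the following holds. Assume Condition A and fix a benchmark. For $j\ge1$, let $w_j$ be a probability distribution on the integers in $[K^j,K^{j+1}/L]$. Then every finitely supported prior has a support point $\theta$ with*
$$\sum_n w_j(n)\,P_\theta\{E_n(\theta)\}\le24\alpha\qquad\text{for all }j\ge1 .$$

The point of the lemma is that one $\theta$ works for every $j$. A union bound would give this only if the credibility increased with $j$.

### 3.2 Coverage at all sample sizes simultaneously

If the credibility may increase slowly, a much shorter argument gives a confidence sequence in the sense of Darling and Robbins (1967).

**Theorem 3.3.** *Assume Condition A, scale $d$ so that $|\Theta|\le1$, and fix a benchmark. Let $\alpha\in(0,1)$ and $\alpha_n=\alpha/\{8(\log_2 2n)^2\}$. There are a constant $K'$, depending only on $\alpha$, and a prior $\Pi$ such that, for every $\theta$, with $P_\theta$-probability at least $1-\alpha$, both of the following hold for all $n\ge1$:*

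*(a) every $\alpha_n$-credible set $C$ satisfies $d(\theta,C)\le2\max(|C|,1/n)$;*

*(b) some set $C$ with $\Pi_n(C)\ge1-\alpha_n/2$ satisfies $|C|\le2\,e_{n/(K'\log\log16n)}(\theta)$.*

These sets remain valid under any stopping rule and at every parameter value.

### 3.3 The roles of enlargement and compactness

The exact matching available at one sample size does not carry over to standard intervals under a single prior. Compactness also cannot simply be dropped.

**Proposition 3.4.** *Let $X_i\sim\mathrm N(\theta,1)$, $d(\theta,\vartheta)=|\theta-\vartheta|$ and $\alpha\in(0,1)$.*

*(i) If $\Theta=[0,1]$, then for every prior the infimum over $\theta$ of the coverage of the equal-tailed $1-\alpha$ interval tends to zero.*

*(ii) If $\Theta=[0,1]\cap\mathbb Q$, then for every prior the infimum over $\theta$ of the probability of statement (a) of Theorem 3.1 tends to zero.*

The proof shows that, in this model, any atom of the prior destroys uniform coverage. An honest prior must therefore shrink towards a null value continuously, as horseshoe priors do, and not through a point mass.

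## 4 Examples

Let $f$ range over a closed Hölder ball of smoothness $\beta>0$ on $[0,1]$, which is compact in the supremum norm. Condition A holds in each of the following models:

1. the regression model (1);
2. the varying coefficient model $Y_i=z_if(x_i)+\varepsilon_i$, with bounded $z_i$;
3. the density model $p=e^f/\int e^f$;
4. the additive model $Y_i=\sum_{l\le p}f_l(x_{il})+\varepsilon_i$, with $p$ fixed and each $f_l$ in such a ball.

Here the covariates are i.i.d. with a known law, and the errors are Gaussian with known variance. The pseudometric may be an $L_q$ distance, the supremum distance, or the distance between the values of a continuous functional.

For example, in (1) with uniform design, Theorem 3.1 yields a prior with honest enlarged credible bands of the minimax width $(\log n/n)^{\beta/(2\beta+1)}$ (Stone, 1982). For any continuous functional that is uniformly root-$n$ estimable in one of these models, it yields a prior with honest enlarged intervals of length $O(n^{-1/2})$. Both statements are in the sense of (3).

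We next return to shrinkage towards a subspace. Let $X_i=(\theta_k+Z_{ik})_{k\ge1}$ with independent standard normal $Z_{ik}$, and let $d$ be the $\ell_2$ distance. Define
$$S^\gamma(R)=\Big\{\theta:\sum_kk^{2\gamma}\theta_k^2\le R^2\Big\},\qquad\Theta=S^\beta(R).$$
Condition A holds by the Cameron–Martin formula.

Fix $R'\ge R$. There are confidence balls with coverage $7/8$ on $\Theta$ whose expected squared diameter is $O(n^{-2\gamma/(2\gamma+1)})$, uniformly over $\Theta\cap S^\gamma(R')$ and $\gamma\in[\beta,2\beta]$ (Robins and van der Vaart, 2006; Cai and Low, 2006). By Markov's inequality they form a benchmark.

**Corollary 4.1.** *In this sequence model, for each $\alpha\in(0,1/50)$, there is a prior on $S^\beta(R)$ satisfying (3) with the bound in (b) replaced by*
$$|C|\le c\,(n/\log\log n)^{-\gamma/(2\gamma+1)}\quad\text{whenever }\theta\in S^\gamma(R'),\ \beta\le\gamma\le2\beta .$$
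*The constant $c$ depends only on $\alpha$, $\beta$ and $R'$.*

Szabó et al. (2015b) showed that a standard hierarchical Gaussian prior is not honest in this problem, and recovered honest adaptation by a risk-based empirical Bayes procedure. Corollary 4.1 shows that a fixed prior can also do so, in the sense of (3) and up to the $\log\log n$ factor.

For $R'$ large, $S^{2\beta}(R')$ contains the part of $\Theta$ spanned by the first $d_0$ coordinates. On this parametric subspace the diameter is $(n/\log\log n)^{-2\beta/(4\beta+1)}$. No procedure that is honest over $\Theta$ has diameter of smaller order than $n^{-2\beta/(4\beta+1)}$ at the origin (Robins and van der Vaart, 2006). Up to the iterated logarithm, the prior therefore shrinks towards the subspace as far as honesty allows.

## 5 Conclusion

In compact i.i.d. models with positive densities, failures of coverage are failures of particular priors. Up to absolute constants, and at the sample sizes specified in (3), some fixed prior gives credible sets that are honest and as small as the minimax rate allows.

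Three questions remain open here. We do not know whether the first bound in (3) can hold at every $n$ with fixed credibility. We have not shown that the $\log\log n$ factor in the adaptive bound is necessary. Finally, the proof gives no practical way to compute the priors.

## Supplementary Material

Section A contains two tools. Section B proves Lemma 3.2, and Section C proves the remaining results.

### A. Two tools

**Majority sets.** This is the usual majority device for raising confidence. Take $k$ disjoint blocks of $m\ge1$ observations and compute $\widehat C_m$ on each. Let $H$ be the set of $\vartheta$ such that $\vartheta\in\widehat C_m$ and $|\widehat C_m|\le e_m(\vartheta)$ in more than half of the blocks.

Any two points $\vartheta,\vartheta'$ of $H$ share such a block, so $d(\vartheta,\vartheta')\le\min\{e_m(\vartheta),e_m(\vartheta')\}$. Together with (2) and Hoeffding's inequality, this gives
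$$P_\theta(\theta\notin H)\le e^{-k/8},\qquad|H|\le\bar e_m,\qquad|H|\le2e_m(\theta)\ \text{ if }\theta\in H. \tag{4}$$
For $m=0$ we set $H=\Theta$, and (4) still holds.

**Fixed points.** Let $\mathcal P$ be the compact set of probability measures on $\Theta$, with the weak topology. We use the following case of the Knaster–Kuratowski–Mazurkiewicz theorem of Fan (1961):

> If $\mathcal S_\theta\subset\mathcal P$, $\theta\in\Theta$, are closed, and every finitely supported prior belongs to $\mathcal S_\theta$ for some $\theta$ in its support, then $\bigcap_\theta\mathcal S_\theta\neq\emptyset$.

**Lemma A.1.** *For each $\theta$ and $n$, the probability $P_\theta\{E_n(\theta)\}$ is a lower semicontinuous function of the prior. So is the $P_\theta$-probability that the conclusion of Theorem 3.3 fails.*

*Proof.* We first show that each failure at sample size $n$ has the form $\Pi_n\in O$ with $O\subset\mathcal P$ open.

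Failure of (a), in either theorem, asserts that some set $C$ satisfies two strict inequalities. Both survive when $C$ is replaced by a small open $d$-neighborhood. The mass of an open set is lower semicontinuous, so this condition is open.

Statement (b) has the form "some closed set of diameter at most $c$ has mass at least $q$". This condition is closed. Indeed, if $Q_k\to Q$ with such sets $C_k$, a subsequence of $C_k$ converges in the Hausdorff metric to some $C$. Then $|C|\le c$ and $Q(C)\ge\limsup Q_k(C_k)$ along that subsequence.

Now let $\Pi^k\to\Pi$ weakly, and let $g$ be continuous. The map $\vartheta\mapsto g(\vartheta)p_\vartheta^{\otimes n}$ is continuous from a compact space into $L_1$. Hence $\int gp_\vartheta^{\otimes n}d\Pi^k\to\int gp_\vartheta^{\otimes n}d\Pi$ in $L_1$.

Every subsequence has a further subsequence along which this convergence holds almost everywhere, for all $n$ and all $g$ in a countable dense set containing $1$. The marginal densities are positive, so $\Pi^k_n\to\Pi_n$ weakly for all $n$, $P_\theta$-almost surely, along that subsequence. Fatou's lemma completes the proof. ∎

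### B. Proof of Lemma 3.2

Replace $\Theta$ by the finite support of the prior. Since it is finite, it suffices to find a $\theta$ that works for $j\le J$, where $J$ is arbitrary. We call $j$ a *level*.

Throughout, $o(1)$ denotes a quantity bounded by a function of $(\alpha,L)$ that tends to zero as $L\to\infty$ for fixed $\alpha$. Note that $K\ge L^2$.

**Setting.** Draw $\theta$ from the prior and the observations from $P_\theta$. Independently of these and of each other, draw sample sizes $N_j\sim w_j$ and thresholds $t_j$ uniform on $[22\alpha,23\alpha]$, for $j\le J$. Let $P$ be the joint law, and put $N_0=0$. (Random thresholds are also used in reproducible learning; see Impagliazzo et al., 2022.)

For $j\le J$, let $\mathcal F_j$ be generated by $N_1,\dots,N_j$ and $X_1,\dots,X_{N_j}$. Let $\mathcal F_{J+1}$ be generated by $\theta$, all the $N_j$ and all the observations. Let $\mathcal G_j$ be generated by $\mathcal F_j$, $\theta$ and all the thresholds.

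*Reserve sample $j$* consists of the observations with indices in $(K^j/2,K^j]$. It is $\mathcal F_j$-measurable. Given $\mathcal G_{j-1}$, it is i.i.d. from $P_\theta$. From it we form the following majority sets:

- $H_{j,i}$, for $1\le i\le j$, uses $K^{j-i+1}/2$ blocks of size $K^{i-1}$. Thus $|H_{j,i}|\le\epsilon_i:=\bar e_{K^{i-1}}$.
- $H_j$ uses $k_j=\lceil\sqrt K\log(j+1)\rceil$ blocks of size $m_j=\lfloor K^j/(2k_j)\rfloor$.

By (4),
$$P_\theta(\theta\notin H_{j,i})\le\exp(-K^{j-i+1}/16),\qquad\sum_jP_\theta(\theta\notin H_j)=o(1). \tag{5}$$

For $j\le J$, let $C_j$ be an $\alpha$-credible set of smallest diameter for $\Pi_{N_j}$, with ties broken by a fixed rule. Put $C_{J+1}=\{\theta\}$.

Call level $j\le J$ *tight* if some set of $\Pi_{N_j}$-mass at least $1-\alpha/2$ has diameter at most $\min(5\epsilon_j,|H_j|)$. For $D\subset\Theta$, define
$$Y_j(D)=\mathbb 1\{D\not\subset C_j^{[9]}\text{ or level }j\text{ is not tight}\},\qquad f_j(\theta,D)=\mathbb E_\theta Y_j(D),$$
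where $D$ is held fixed in the expectation. Both quantities are nondecreasing in $D$. After averaging over $N_j$, the variable $Y_j(D)$ is a function of the first $K^{j+1}/L$ observations that is symmetric in the first $K^j/2$.

It suffices to find $\theta$ with
$$f_j(\theta,\{\theta\})\le23\alpha\qquad\text{for all }j\le J. \tag{6}$$
To see this, suppose that $Y_j(\{\theta\})=0$ and $\theta\in H_j$. Any $\alpha$-credible set $C$ meets $C_j$ and has $|C|\ge|C_j|$, so $d(\theta,C)\le10|C|$. This is statement (a) at $n=N_j$.

For $K^j\le n<K^{j+1}$, we have $K^{j-1}\ge n/K^2$ and $m_j\ge\lfloor n/(K^2\log\log n)\rfloor$. Hence tightness and (4) give statement (b). Finally, $P_\theta(\theta\notin H_j)\le\alpha$ for large $L$.

**Step 1: records and survival.** Put $T_0=0$, $B_0=\Theta$ and $\rho_0=|\Theta|$. Recursively, define
$$T_{m+1}=\min\{j>T_m:|C_j|\le\rho_m/3\},\qquad B_{m+1}=C_{T_{m+1}},\qquad\rho_{m+1}=|B_{m+1}|.$$
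Level $J+1$ is always such a record, and the process is frozen once it gets there. The $T_m$ are stopping times for $(\mathcal F_j)$. Put $D_j=B_m^{[1]}$ for $T_m\le j<T_{m+1}$.

Define the *survival* event $A_j\in\mathcal G_j$ by two conditions:

- $B_m\cap B_{m-1}\ne\emptyset$ for all $m\ge1$ with $T_m\le j$;
- $f_i(\theta,D_i)\le t_i$ for all $1\le i\le\min(j,J)$.

The events $A_j$ decrease, and $A_0$ is certain. If $B_m$ meets $B_{m-1}$, then $\rho_m\le\rho_{m-1}/3$ gives
$$B_m^{[1]}\subset U(\vartheta,2\rho_m)\subset B_{m-1}^{[1]}\qquad\text{for every }\vartheta\in B_m. \tag{7}$$
On $A_{J+1}$ the last record set is $\{\theta\}$. Hence $\theta\in D_j$ for all $j\le J$, and (6) holds.

Suppose, for a contradiction, that $P(A_{J+1})=0$. Then $T_m\le J$ almost surely on $A_{T_m}$. Put $\mu_m=P(A_{T_m})$, so that $\mu_0=1$. We prove by induction that
$$\mu_{m+1}\ge4\alpha\,\mu_m\qquad\text{for all }m\ge0. \tag{8}$$
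This is a contradiction, because $T_{J+1}=J+1$ forces $\mu_{J+1}=0$.

Fix $m$, and assume (8) for all smaller indices. Then
$$\mu_{m-h}\le(4\alpha)^{-h}\mu_m\qquad(0\le h\le m). \tag{9}$$

**Step 2: survival is nearly observable.** On $\{T_m\le J\}$, estimate $f_i(\theta,D_i)$ for each $i=T_m-g\ge1$ as follows. Split reserve sample $T_m+1$ into blocks of length $K^{i+1}/L$. On each block compute $Y_i(D_i)$, averaged over $N_i\sim w_i$ with $D_i$ held fixed. Let $\hat f_i$ be the mean over blocks. There are $LK^g/2\ge L^{g+1}/2$ blocks, so
$$\mathbb E\big(|\hat f_i-f_i(\theta,D_i)|\ \big|\ \mathcal G_{T_m}\big)\le L^{-(g+1)/2}.$$

Define $\widehat A\subset\{T_m\le J\}$ in the same way as $A_{T_m}$, with $\hat f_i$ in place of $f_i(\theta,D_i)$. It depends only on the thresholds and on $\mathcal F_{T_{m+1}}$.

If $\widehat A$ and $A_{T_m}$ disagree, there is a first index $i=T_m-g$ at which the two comparisons with $t_i$ disagree. Then $A_{i-1}$ holds, and $t_i$ lies between $\hat f_i$ and $f_i(\theta,D_i)$. The threshold $t_i$ is uniform on an interval of length $\alpha$, and it enters none of $A_{i-1}$, $T_m$, $D_i$ and $\hat f_i$. Moreover, $i-1\ge T_{(m-g-1)_+}$. By (9),
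$$P(\widehat A\,\triangle\,A_{T_m})\le\sum_{g\ge0}\alpha^{-1}L^{-(g+1)/2}\mu_{(m-g-1)_+}=o(1)\,\mu_m .$$

Consequently, for any event $F$ that does not involve the thresholds,
$$P(F\mid\mathcal F_{T_{m+1}})\le\gamma\ \text{ a.s.}\quad\Longrightarrow\quad P(F\cap A_{T_m})\le\{\gamma+o(1)\}\mu_m. \tag{10}$$
The same statement holds with $m-1$ in place of $m$, and we recall that $A_{T_m}\subset A_{T_{m-1}}$. When $m=0$, the bounds below that use index $m-1$ are immediate.

**Step 3: Bayesian errors are rare.** Each record set is credible at a stopping time. So (10), applied with indices $m-1$ and $m$, gives
$$P(A_{T_m},\theta\notin B_m)\le\{\tfrac14+o(1)\}\mu_m,\qquad P(A_{T_m},\theta\notin B_{m+1})\le\{\alpha+o(1)\}\mu_m. \tag{11}$$

Let $F$ be the event that some $C_j$ with $j>T_m$ is disjoint from $B_m$. At the first such level, $B_m$ has posterior mass below $\alpha$. Therefore
$$P(F,\theta\in B_m\mid\mathcal F_{T_m})\le\frac{\alpha}{1-\alpha}P(F,\theta\notin B_m\mid\mathcal F_{T_m})\le\frac{\alpha^2}{1-\alpha}. \tag{12}$$

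We next control tightness. Let $j_0$ be the first level in $(T_m,J]$ with $3\epsilon_j\le\rho_m$. Let $i(\vartheta)$ be the first $i\ge1$ with $\epsilon_i<d(\vartheta,B_m)$. Either is infinite if it does not exist. Let $W$ be the event that, for some $j\in(T_m,J]$, one of the following occurs:

- $\theta\notin H_j$;
- $j=j_0$ and $\theta\notin H_{j,j}$;
- $j\ge i(\theta)$ and $\theta\notin H_{j,i(\theta)}$.

By (5), $P(W\mid\mathcal G_{T_m})=o(1)$. Put
$$\Omega=\{P(W\mid\mathcal F_j)\le\alpha/2\text{ for all }j\in(T_m,J]\}.$$
Doob's maximal inequality gives $P(\Omega^c\mid\mathcal F_{T_m})=o(1)$. We need two consequences of $\Omega$.

**(T1)** *On $\Omega$, $T_{m+1}\le j_0$.* If $j_0$ is finite, then $H_{j_0,j_0}$ is credible at level $j_0$ and has diameter at most $\rho_m/3$.

**(T2)** *On $\Omega$, a level $j$ with $T_m<j\le\min(j_0,J)$ is tight, provided that $\theta\in B_m$ and $\theta\in H_{j,i}$ for all $i\le j$.* The set $H_j$ has posterior mass at least $1-\alpha/2$. So it is enough to find a set of at least this mass with diameter at most $5\epsilon_j$. For $j=j_0$, take $H_{j,j}$.

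For $j<j_0$, consider any $\vartheta$ with $d(\vartheta,B_m)>\epsilon_j$. Then $i(\vartheta)\le j$ and $d(\vartheta,\theta)>\epsilon_{i(\vartheta)}$, so $\vartheta\notin H_{j,i(\vartheta)}$. Such points have total posterior mass at most $P(W\mid\mathcal F_j)\le\alpha/2$. The remaining points form a set of diameter at most $\rho_m+2\epsilon_j\le5\epsilon_j$. This proves (T2).

Now put
$$\mathrm{Err}=F\cup\{\theta\notin B_{m+1}\}\cup\Omega^c,\qquad\phi=P(\mathrm{Err}\mid\mathcal G_{T_m}).$$
By (9)–(12) and $\alpha<1/50$,
$$\mathbb E(\phi;\,A_{T_m},\theta\in B_m)\le\Big\{\frac{\alpha}{4(1-\alpha)}+\alpha+o(1)\Big\}\mu_m\le\{1.26\,\alpha+o(1)\}\mu_m.$$
Markov's inequality then gives
$$P(A_{T_m},\theta\in B_m,\phi>6\alpha)\le\{0.21+o(1)\}\mu_m. \tag{13}$$

**Step 4: the past has little influence on later levels.** Let $D_j^*$ be the smallest ball centered at $\theta$ with $f_j(\theta,D_j^*)>t_j$. For $i<j$, put
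$$M_i^j=\mathbb E\{Y_j(D_j^*)\mid\mathcal G_i\}.$$
Thus $M_0^j>t_j$. Levels at which no such ball exists are ignored in this step.

Condition on $\mathcal G_{i-1}$ and $N_i$. The indices in $(N_{i-1},K^j/2]$ contain at least $LK^{j-i-1}/2\ge L^{j-i}/2$ disjoint blocks of length $N_i-N_{i-1}$. The centered conditional expectations of $Y_j(D_j^*)$ given these blocks are orthogonal projections of it (Hoeffding, 1948), so their variances sum to at most $1/4$. By symmetry the variances are equal, and the first projection is $M_i^j-M_{i-1}^j$. Hence
$$\mathbb E\big(|M_i^j-M_{i-1}^j|\ \big|\ \mathcal G_{i-1}\big)\le L^{-(j-i)/2}. \tag{14}$$

Call $j\in(T_m,J]$ *active* if $D_j^*\subset U(\theta,2\rho_m)$, and put
$$\Delta=\sum_{j\text{ active}}|M^j_{T_m}-M_0^j|.$$
The number of levels between two records is unbounded, so (14) cannot simply be summed. Survival restricts the increments that matter, as follows.

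For $1\le k\le m$, let $j_k$ be the first $j\in(T_{k-1},J]$ with $f_j(\theta,B_{k-1}^{[1]})>t_j$, or $\infty$ if there is none. It is $\mathcal G_{T_{k-1}}$-measurable. On $A_{T_m}\cap\{\theta\in B_m\}$, three facts hold.

- Survival gives $T_k\le j_k$.
- By (7), $U(\theta,2\rho_m)\subset B_{k-1}^{[1]}$. So every active $j$ satisfies $j\ge j_k$.
- If $i\le T_k$ and $j>T_m$, then $j-i\ge m-k+1$.

On this event, therefore,
$$\Delta\le\sum_{k=1}^m\mathbb 1_{A_{T_{k-1}}}\sum_{\substack{T_{k-1}<i\le j_k\le j\le J\\ j-i\ge m-k+1}}|M_i^j-M_{i-1}^j|.$$
For each $k$, whether the term $(i,j)$ is present is determined by $\mathcal G_{i-1}$. At most $g+1$ of the terms have $j-i=g$. Writing $h=m-k+1$ and using (9) and (14), we obtain
$$\mathbb E(\Delta;\,A_{T_m},\theta\in B_m)\le\mu_m\sum_{h\ge1}(4\alpha)^{-h}\sum_{g\ge h}(g+1)L^{-g/2}=o(1)\,\mu_m. \tag{15}$$

**Step 5: surviving the next record.** Define
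$$G=A_{T_m}\cap\{\theta\in B_m,\ \phi\le6\alpha,\ \Delta\le\alpha\}\in\mathcal G_{T_m}.$$
By (11), (13) and (15), $P(G)\ge\mu_m/2$ for large $L$. It remains to show that
$$P(A_{T_{m+1}}\mid\mathcal G_{T_m})\ge8\alpha\qquad\text{on }G. \tag{16}$$

Fix an outcome of $\mathcal G_{T_m}$ in $G$. All probabilities in the rest of the proof are conditional on it.

Order the values of $V=(T_{m+1},\rho_{m+1})$ lexicographically, and call a value $v$ *early* if $P(V<v)\le14\alpha$. Then $V$ is early with probability at least $14\alpha$. So, with probability at least $8\alpha$, $V$ is early and $\mathrm{Err}$ does not occur.

Fix such an outcome, with $V=v=(T,\rho')$. We show that it belongs to $A_{T_{m+1}}$. The sets $B_m$ and $B_{m+1}$ both contain $\theta$, so they meet. By (T1), $T\le j_0$.

Fix $j$ with $T_m<j\le\min(T,J)$. Put $s=2\rho_m$ if $j<T$, and $s=2\rho'$ if $j=T$. Then
$$D_j\subset U(\theta,s)\subset U(\theta,2\rho_m).$$

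Consider an independent continuation of the process from $\mathcal G_{T_m}$, marked by tildes. With probability at least $1-14\alpha-6\alpha-o(1)$, it has $\widetilde V\ge v$, it avoids $\mathrm{Err}$, and it has $\theta\in\widetilde H_{j,i}$ for all $i\le j$. For such a continuation, level $j$ is tight by (T2). There are two cases.

- If $j<\widetilde T_{m+1}$, then $|\widetilde C_j|>\rho_m/3$ and $\widetilde C_j$ meets $B_m$. Every point of $U(\theta,s)$ is then within $3\rho_m<9|\widetilde C_j|$ of $\widetilde C_j$.
- Otherwise $j=T=\widetilde T_{m+1}$. Then $\theta\in\widetilde C_j$ and $|\widetilde C_j|\ge\rho'$. Every point of $U(\theta,s)$ is within $2|\widetilde C_j|$ of $\widetilde C_j$.

In both cases $\widetilde Y_j(U(\theta,s))=0$. For large $L$, therefore,
$$\mathbb E\,\widetilde Y_j(U(\theta,s))\le21\alpha. \tag{17}$$

Suppose that $f_j(\theta,D_j)>t_j$. Then $D_j^*\subset U(\theta,s)$, so $j$ is active. The left side of (17) is then at least
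$$M_{T_m}^j\ge M_0^j-\Delta>t_j-\alpha\ge21\alpha,$$
which is impossible. Hence $f_j(\theta,D_j)\le t_j$ for every such $j$, and the outcome belongs to $A_{T_{m+1}}$.

This proves (16), and so $\mu_{m+1}\ge8\alpha\cdot\mu_m/2$, which is (8). All requirements on $L$ depend only on $\alpha$. ∎

### C. Proofs of the remaining results

**Proof of Theorem 3.1.** Take $L$ and $K$ from Lemma 3.2. Let $w_j$ put mass $1/2$ at $K^j$, and spread the other half over $[K^j,K^{j+1}/L]$ proportionally to $1/n$.

Let $\mathcal S_\theta$ be the set of priors for which
$$\sum_nw_j(n)P_\theta\{E_n(\theta)\}\le24\alpha\qquad\text{for all }j.$$
It is closed by Lemma A.1. By Lemma 3.2 and Fan's theorem, some prior $\Pi$ belongs to every $\mathcal S_\theta$.

For this prior, $P_\theta\{E_{K^j}(\theta)\}\le48\alpha$. The sum of $1/n$ over $[K^j,K^{j+1}/L]$ is at most $\log K$, and its sum over $(K^{j+1}/L,K^{j+1})$ is at most $\log L$. Hence
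$$\sum_{K^j\le n<K^{j+1}}\frac1nP_\theta\{E_n(\theta)\}\le48\alpha\log K+\log L\le50\alpha\log K.\qquad∎$$

**Proof of Theorem 3.3.** By Lemma A.1 and Fan's theorem, it suffices to show that, for every finitely supported prior, the conclusion fails with probability at most $\alpha$ under the joint law $P$ of $\theta$ and the data. Some support point then has failure probability at most $\alpha$. Put $\beta_s=\alpha_{2^s}$ for $s\ge0$, so that $\sum_s\beta_s\le\alpha/4$.

For (a), let $\sigma_s$ be the first $n\ge2^s$ at which some $\beta_s$-credible set has diameter at most $2^{-s}$, and call that set $B_s$. Say that scale $s$ fails if $\sigma_s<\infty$ and either $\theta\notin B_s$, or $\Pi_n(B_s)\le\beta_s$ for some $n\ge\sigma_s$. As in (12), this has probability at most
$$\beta_s+\frac{\beta_s^2}{1-\beta_s}\le2\beta_s.$$

Suppose that no scale fails, and let $C$ be $\alpha_n$-credible at sample size $n$. Take the largest $s$ with $2^{-s}\ge\max(|C|,1/n)$. Then $n\ge2^s$ and $\alpha_n\le\beta_s$. Hence $\sigma_s\le n$, and $C$ meets $B_s$. It follows that
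$$d(\theta,C)\le2^{-s}\le2\max(|C|,1/n).$$

For (b), let $H_s$ be the majority set formed from the first $2^s$ observations, with $k_s=\lceil8\log(2/\beta_{s+1}^2)\rceil$ blocks of size $\lfloor2^s/k_s\rfloor$. By (4), $P(\theta\notin H_s)\le\beta_{s+1}^2/2$. By Doob's maximal inequality, outside an event of probability $2\beta_{s+1}$, we have $\theta\in H_s$ and $\Pi_n(H_s)\ge1-\beta_{s+1}/2$ for all $n\ge2^s$.

For $2^s\le n<2^{s+1}$, we have $\beta_{s+1}\le\alpha_n$ and $2k_s\le K'\log\log16n$, for a suitable $K'=K'(\alpha)$. So (4) gives (b) with $C=H_s$. The total failure probability is at most $4\sum_s\beta_s\le\alpha$. ∎

**Proof of Proposition 3.4.** Suppose that the prior has an atom at $\theta_0$. By Doob's consistency theorem, $\Pi_n(\{\theta_0\})\to1$ almost surely under $P_{\theta_0}$. Choose $\theta_n\in\Theta\setminus\{\theta_0\}$ with $|\theta_n-\theta_0|\le1/n$. The laws of $n$ observations under $\theta_n$ and $\theta_0$ merge in total variation.

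Hence, with $P_{\theta_n}$-probability tending to one, $\{\theta_0\}$ is both the equal-tailed interval and an $\alpha$-credible set. Its diameter is zero, so its enlargement misses $\theta_n$. This proves (ii), since every prior on a countable set has an atom. It also proves (i) for priors with an atom.

If there is no atom at $0$, the lower endpoint of the equal-tailed interval is always positive. The coverage at $\theta=0$ is then zero, which completes (i). ∎

## References

Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* 45, 1124–1151.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* 41, 1999–2028.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* 21, 903–923.

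Darling, D. A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* 58, 66–68.

Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 609–627. North-Holland.

Fan, K. (1961). A generalization of Tychonoff's fixed point theorem. *Math. Ann.* 142, 305–310.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* 27, 1119–1140.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. 54th ACM Symposium on Theory of Computing*.

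Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* 17, 337–340.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* 29, 619–639.

Robins, J. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* 48, 2155–2179.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2020). Functional horseshoe priors for subspace shrinkage. *J. Amer. Statist. Assoc.* 115, 1784–1797. arXiv:1606.05021.

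Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015a). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015b). Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* 166, 36–51.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. B* 25, 318–329.
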